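# Scheduling with Few Large Jobs: Parameterized Approximation under Arbitrary Transition Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Makespan minimization on unrelated machines is easy to approximate when all jobs are short, while in general no constant ratio below 2 is known. We study instances in which only $k$ jobs are large, but each of them may have arbitrarily many feasible machines. Every job–machine pair also has an arbitrary nonnegative transition cost, and the schedule must respect a budget. Let $T^*$ be the best makespan within the budget. A job is *$\eta$-large* if one of its processing times lies in $(\eta T^*,T^*]$.

For unrelated machines with at most $k$ such jobs, we find a schedule within the budget of makespan at most $(7/5+\eta+\epsilon)T^*$, in time $f(k,\epsilon)\cdot poly(|\mathcal I|)$. For small $\eta$, this is below even the factor $3/2$ that is NP-hard to beat.

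For uniform machines of bounded speed ratio, we improve the ratio to $1+\eta+\epsilon$, again in fixed-parameter time.

Finally, under the Exponential Time Hypothesis, no fixed-parameter algorithm has a ratio below $1+\frac1{2e-2}\approx1.29$, for any fixed $\eta>0$. This holds on unrelated machines without costs, and on uniform machines with two speeds of unbounded ratio and costs in $\{0,1\}$.

## 1 Introduction

### 1.1 Scheduling with Transition Costs

An instance $\mathcal I$ consists of a set $\mathcal J$ of $n$ jobs, a set $\mathcal M$ of $m$ machines, and a budget $C$. On machine $i$, job $j$ takes time $p_{ij}\in\mathbb Q_{>0}\cup\{\infty\}$ and incurs a nonnegative integer *transition cost* $c_{ij}$. In the reoptimization model of [STT12], this is the price of moving $j$ from its place in an earlier schedule.

We denote by $T^*$ the minimum makespan of a schedule of cost at most $C$, and assume that it is finite. Zero costs give the classical makespan problem.

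The machines are *unrelated* if the $p_{ij}$ are arbitrary. They are *uniform* if $p_{ij}=p_j/s_i$ for job lengths $p_j$ and speeds $s_i$, and *identical* if the speeds are also equal. Identical machines with costs in $\{0,1\}$ and budget $0$ give the *restricted assignment* problem.

### 1.2 Parameterizing by the Large Jobs

**Definition 1.1.** For $0<\eta\le1$, job $j$ is *$\eta$-large* if $\eta T^*<p_{ij}\le T^*$ for some machine $i$.

Mordechai [M15] gave a fixed-parameter tractable (FPT) approximation scheme for unrelated machines, whose parameter is the number of large job–machine *pairs*. That parameter can equal $m$ when only one job is large. We count the large *jobs* instead. Trying all placements of $k$ large jobs gives ratio $1+\eta$, but takes $m^k$ steps. We ask what can be achieved in time $f(k)\cdot poly(|\mathcal I|)$.

The same thesis gives reoptimization schemes for unit migration costs, on identical machines and on uniform machines of bounded speed ratio. It asks about arbitrary costs and arbitrary speeds. Arbitrary costs include restricted assignment, so they admit no polynomial-time scheme unless P = NP. We show that, for our parameter, they admit an FPT scheme when the speed ratio is bounded, and that this restriction cannot be dropped under the Exponential Time Hypothesis (ETH).

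### 1.3 Related Work

**Polynomial time.** Lenstra, Shmoys and Tardos [LST90] gave a 2-approximation for unrelated machines. They also proved that ratios below $3/2$ are NP-hard, already for restricted assignment. Shmoys and Tardos [ST93] obtained ratio 2 within a budget. Better ratios are known in special cases, such as restricted assignment with two job lengths [CKL15]. A recent preprint [arX26] gives conditional evidence that 2 cannot be improved in general.

**Parameterized algorithms.** Mnich and Wiese [MW15] gave exact FPT algorithms when the number of machines and the number of distinct processing times are both parameters. Verschae and Wiese [VW14] obtained ratio $5/3$ for a constant number of $\frac23$-large jobs. Recent papers assume that advice or predictions about the large jobs are available [SST26, BBM26]. We know of no earlier FPT algorithm for our parameter with a constant ratio below 2 on unrelated machines.

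**Techniques.** The submodularity of generalized flows was used in scheduling by Fleischer [F10] and by Li and Khuller [LK11]. We derive the form we need by the lattice argument of Topkis [T78], and combine it with the greedy analysis of Fisher, Nemhauser and Wolsey [FNW78]. Gradual interpolation between two fractional schedules, as in Lemma 3.5, also appears in [BGW26]. Our lower bound adapts Feige's partition systems [F98], which were used for parameterized coverage problems in [CG+19, M20].

### 1.4 Main Results

Our main result is an FPT $(7/5+\eta+\epsilon)$-approximation for unrelated machines that never exceeds the budget (Section 3). The difficulty is to choose $k$ machines that can all shed enough small jobs at the same time. The usual greedy analysis guarantees this only on average. We apply it to all weightings of the large jobs at once, and use the minimax theorem to obtain a guarantee for each of them.

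Section 4 gives the scheme for bounded speed ratio, and Section 5 gives the lower bound. In Table 1, $k$ bounds the number of $\eta$-large jobs.

| Ratio | Model | Running time | Source |
|---|---|---|---|
| $2$ | unrelated, arbitrary costs | polynomial | [ST93] |
| $1+\eta$ | unrelated, no costs | FPT in the number of large pairs | [M15] |
| $7/5+\eta+\epsilon$ | unrelated, arbitrary costs | FPT in $k,1/\epsilon$ | Theorem 3.1 |
| $1+\eta+\epsilon$ | uniform, speed ratio $\le b$, arbitrary costs | FPT in $k,b,1/\epsilon$ | Theorem 4.1 |
| none below $1+\frac1{2e-2}$, under ETH | unrelated, no costs; or two speeds, $\{0,1\}$ costs | FPT in $k$ | Theorem 5.1 |

*Table 1: Approximation ratios for makespan minimization.*

## 2 Preliminaries

We assume $1\le k\le n$ and $0<\epsilon\le1$. Let $\delta=1/\lceil20/\epsilon\rceil$, and write $a^+=\max\{a,0\}$. Fix a schedule $\sigma^*$ of makespan $T^*$ and cost $c(\sigma^*)\le C$.

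To *guess* a value means to try all possibilities. Both algorithms begin with the following guesses.

1. Guess the largest processing time not exceeding $T^*$, and forbid all pairs with a larger time.
2. Guess $T\in[T^*,(1+\delta)T^*]$, and scale time so that $T=1$.
3. Call *large* the $k$ jobs with the greatest allowed processing times, and call the others *small*. Guess the partition of the large jobs into the *groups* $G_1,G_2,\dots$ that share a machine in $\sigma^*$.

Every allowed time of a small job is at most $\eta T^*$. Let $o_a$ be the unknown machine of $G_a$ in $\sigma^*$. These machines are distinct. We write $p(G_a,i)$ and $c(G_a,i)$ for the total time and cost of $G_a$ on machine $i$.

A *fractional assignment* $x\ge0$ uses only allowed pairs and satisfies $\sum_ix_{ij}=1$. Its loads are $\ell_i(x)=\sum_jp_{ij}x_{ij}$, and its cost is $c(x)=\sum_{i,j}c_{ij}x_{ij}$.

**Definition 2.1.** A *placement* assigns each group to a machine. It is *$\rho$-good* if it can be completed by a fractional assignment of the small jobs so that all loads are at most $\rho$ and the total cost is less than $c(\sigma^*)+1$.

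**Lemma 2.2** [ST93]. *A fractional assignment can be rounded in polynomial time to an integral one of no greater cost. The load of each machine grows by at most the largest processing time of a job fractionally assigned to it.*

It therefore suffices to list placements, one of which is $\rho$-good. For each listed placement, we compute a cheapest fractional completion with loads at most $\rho$ and round it. Since costs are integers, a $\rho$-good placement yields a schedule of cost at most $c(\sigma^*)$ and makespan at most
$$\big((1+\delta)\rho+\eta\big)T^*. \tag{1}$$
We return a schedule of least makespan among those found within the budget.

**Homes and prices.** Consider a set of jobs that has a fractional assignment with loads at most 1. Let $x^0$ be a cheapest such assignment, and let $c_0=c(x^0)$.

Split each job $j$ into one piece for each machine $h$ with $x^0_{hj}>0$, multiplying its times and costs by $x^0_{hj}$. This does not change the loads and costs achievable fractionally. Treating pieces as jobs, we may assume that $x^0$ puts each job $j$ entirely on one machine, its *home* $h(j)$.

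Let $\pi_i\ge0$ be optimal dual prices of the load constraints. Define the *reduced costs*
$$r_{ij}=c_{ij}+\pi_ip_{ij}-\min_g(c_{gj}+\pi_gp_{gj})\ge0,\qquad r(x)=\sum_{i,j}r_{ij}x_{ij}.$$
Such minima always range over allowed machines. By complementary slackness, $r_{h(j)j}=0$, and $\ell_i(x^0)=1$ whenever $\pi_i>0$. Hence every fractional assignment satisfies
$$c(x)=c_0+r(x)+\sum_i\pi_i\big(1-\ell_i(x)\big). \tag{2}$$

**Lemma 2.3.** *If $\ell_i(x)\le\beta_i$ for all $i$, then some $x'$ satisfies the same load bounds and has*
$$c(x')\le c_0+r(x)+\sum_i\pi_i(1-\beta_i)^+.$$

*Proof.* Among the assignments $x'$ with $\ell(x')\le\beta$ and $r(x')\le r(x)$, choose one maximizing $\sum_jx'_{h(j)j}$.

Suppose that $\pi_i>0$ and $\ell_i(x')<\min\{1,\beta_i\}$. Since $\ell_i(x^0)=1$, some job with home $i$ is partly elsewhere. Returning a sufficiently small part of it contradicts maximality. Thus $1-\ell_i(x')\le(1-\beta_i)^+$ whenever $\pi_i>0$, and (2) gives the bound. ∎

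## 3 A $(7/5+\eta+\epsilon)$-Approximation for Unrelated Machines

### 3.1 Algorithm

Set
$$\kappa=\tfrac25,\qquad t_1=1+\kappa+\delta,\qquad W=\tfrac3\delta,\qquad \tau=\tfrac{\delta}{3k}.$$
For each group, guess the multiple $B_a$ of $\delta$ with $B_a\le p(G_a,o_a)<B_a+\delta$. Put $u_a=(B_a/2-\delta)^+$.

Let $c^*$ be the cost of the small jobs in $\sigma^*$. Let $x^{\min}$ be a cheapest fractional assignment of the small jobs alone with loads at most 2, and let $\Gamma=c^*-c(x^{\min})\ge0$. Guess a power of two $D$ with $\Gamma+1\le D\le2(\Gamma+1)$. These guesses are made once.

The algorithm is recursive. In each call, some groups are *fixed* on given machines, and the others are renumbered $G_1,\dots,G_q$. Within a call, a fractional assignment covers both the small jobs and the jobs of the fixed groups. The latter are allowed only on their given machines, at cost zero. The call is abandoned if loads at most 1 are infeasible. Otherwise, it computes homes as in Section 2.

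For $t\in\{1,t_1\}$ and machine weights $v\ge0$, define
$$\Phi_t(v)=\max\Big\{\sum_iv_i\big(t-\ell_i(x)\big)-\frac{c(x)}D\ :\ \ell_i(x)\le t\text{ for all }i\Big\}.$$
This is the value of a linear program. Let $\mathbf e_i$ denote the unit vector of machine $i$.

Given machines $i_1,\dots,i_{a-1}$, the *signature* of a machine $i$ is the list of integers
$$\Big\lfloor\frac{\Phi_t(v+w_a\mathbf e_i)-\Phi_t(v)}\tau\Big\rfloor,\qquad\text{where } v=\sum_{a'<a}w_{a'}\mathbf e_{i_{a'}},$$
taken over both values of $t$ and all $w\in\{0,\tau,2\tau,\dots,W\}^a$. Each entry lies in $[0,2W/\tau]$, so there are at most $2^{(k/\delta)^{O(k)}}$ signatures.

**Algorithm $\mathcal A_1$** (initially no group is fixed)

1. If all groups are fixed, list this placement and return. Otherwise set $Z=\emptyset$.
2. Perform $k^2/\delta^2+1$ rounds of the following.
   - **(a)** Start with the empty sequence. For $a=1,\dots,q$, extend each sequence $(i_1,\dots,i_{a-1})$ as follows. Its *candidates* are the machines $i\notin Z\cup\{i_1,\dots,i_{a-1}\}$ with $p(G_a,i)<B_a+\delta$. For each signature occurring among them, form one extension, using a candidate of that signature with minimum $c(G_a,i)$.
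   - **(b)** For each complete sequence $S=(i_1,\dots,i_q)$, list the placement that keeps the fixed groups and puts $G_a$ on $i_a$.
   - **(c)** For each such $S$, compute a cheapest assignment $z^S$ with all loads at most 1 and $\ell_{i_a}(z^S)\le1-u_a$ for all $a$, if one exists. Call a machine $g$ a *receiver* if, for some $a$,
     $$\sum_{j:\,h(j)=i_a}p_{i_aj}\,z^S_{gj}>\delta/k.$$
   - **(d)** Add to $Z$ all receivers, and all machines occurring in a partial or complete sequence.
3. For each unfixed group and each $i\in Z$, recurse with that group fixed on $i$.

The jobs with home $i_a$ have total time at most 1 there. Hence each sequence has at most $k^2/\delta$ receivers.

### 3.2 Analysis

**Theorem 3.1.** *Consider unrelated machines with arbitrary transition costs and at most $k$ $\eta$-large jobs. A schedule of cost at most $C$ and makespan at most $(7/5+\eta+\epsilon)T^*$ can be found in time $2^{(2k/\epsilon)^{O(k)}}\cdot poly(|\mathcal I|)$.*

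Assume that the guesses are right. Among the calls whose fixed groups all agree with $\sigma^*$, consider one with the most fixed groups. If every group is fixed, it lists a 1-good placement. Otherwise, by Step 3, its final set $Z$ is disjoint from $O=\{o_1,\dots,o_q\}$. The four lemmas below concern this call.

Let $x^*$ be the assignment induced by $\sigma^*$ in this call. Its loads are at most 1, $\ell_{o_a}(x^*)\le1-B_a$, and $c(x^*)=c^*\ge c_0$.

**Lemma 3.2.** *The function $\Phi_t$ is nondecreasing, and*
$$\Phi_t(v)+\Phi_t(v')\ge\Phi_t(v\vee v')+\Phi_t(v\wedge v'),$$
*where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

*Proof.* By LP duality, $\Phi_t(v)=\min_{\xi\ge v}F(\xi)$, where
$$F(\xi)=t\sum_i\xi_i-\sum_j\mu_j(\xi),\qquad \mu_j(\xi)=\min_i\big(c_{ij}/D+\xi_ip_{ij}\big).$$
Monotonicity follows. Moreover,
$$\mu_j(\xi\wedge\xi')=\min\{\mu_j(\xi),\mu_j(\xi')\},\qquad \mu_j(\xi\vee\xi')\ge\max\{\mu_j(\xi),\mu_j(\xi')\}.$$
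Thus $F(\xi)+F(\xi')\ge F(\xi\vee\xi')+F(\xi\wedge\xi')$. Apply this to the minimizers for $v$ and $v'$. Their maximum and minimum are feasible for $v\vee v'$ and $v\wedge v'$, respectively. ∎

A complete sequence $S$ *imitates* $O$ if the following holds for every $a$: given $i_1,\dots,i_{a-1}$, the machines $i_a$ and $o_a$ have the same signature, and $c(G_a,i_a)\le c(G_a,o_a)$.

We also need $S$ to avoid the machines on which $x^*$ relies to make room on $O$. Let $P_{hg}$ be the total time, measured on $h$, of the jobs with home $h$ that $x^*$ puts on $g$. Then $\sum_gP_{hg}\le1$. Consider the random walk that moves from $h$ to $g$ with probability $(1-\delta)P_{hg}$, and stops with the remaining probability.

**Lemma 3.3.** *Some listed sequence $S$ imitates $O$ and has the property that, for every $a$, the walk from $o_a$ visits $S$ with probability at most $\delta$.*

*Proof.* Since the final set $Z$ avoids $O$, machine $o_a$ is always a candidate at position $a$. Hence every round produces a sequence imitating $O$. Sequences from different rounds are disjoint.

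A walk visits at most $1/\delta$ machines in expectation. So at most $k^2/\delta^2$ machines are visited with probability greater than $\delta/k$ from some $o_a$. In some round, the imitating sequence contains none of them. A union bound over its at most $k$ machines completes the proof. ∎

Fix this $S$, and note that $S\cap O=\emptyset$. The next lemma says that half of the room available on $i_a$ and $o_a$ together can be made on $i_a$, for all $a$ simultaneously.

**Lemma 3.4.** *Let $t\in\{1,t_1\}$, and let $y$ have loads at most $t$. Put*
$$R_a=\frac{(t-\ell_{i_a}(y))+(t-\ell_{o_a}(y))}2,\qquad \bar c=\frac{c(y)+c_0}2.$$
*If $\bar c\le c^*+D$, then some assignment $z$ with loads at most $t$ satisfies*
$$t-\ell_{i_a}(z)\ge R_a-\delta\ \text{ for all }a,\qquad c(z)\le\bar c+\delta D.$$

*Proof.* First let $w\in\{0,\tau,\dots,W\}^q$. Write
$$v_a=\sum_{a'\le a}w_{a'}\mathbf e_{i_{a'}},\qquad v^*_a=\sum_{a'\le a}w_{a'}\mathbf e_{o_{a'}}.$$
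Equality of signatures, followed by Lemma 3.2, gives
$$\begin{aligned}\Phi_t(v_a)-\Phi_t(v_{a-1})&\ge\Phi_t(v_{a-1}+w_a\mathbf e_{o_a})-\Phi_t(v_{a-1})-\tau\\&\ge\Phi_t(v_q+v^*_a)-\Phi_t(v_q+v^*_{a-1})-\tau.\end{aligned}$$
Summing over $a$, we get
$$2\Phi_t(v_q)\ge\Phi_t(v_q+v_q^*)+\Phi_t(0)-k\tau.$$
Evaluate the two programs on the right at $y$ and $x^0$, respectively. This gives
$$\Phi_t(v_q)\ge\sum_aw_aR_a-\bar c/D-k\tau/2.$$

Rounding an arbitrary $w\in[0,W]^q$ down to the grid decreases $\sum_aw_aR_a$ by at most $2k\tau$. By monotonicity, and since $3k\tau=\delta$,
$$\min_{w\in[0,W]^q}\ \max_{z:\,\ell(z)\le t}\Big[\sum_aw_a\big(t-\ell_{i_a}(z)-R_a\big)-\frac{c(z)-\bar c}D\Big]\ge-\delta.$$
The expression is affine in each of $w$ and $z$. By the minimax theorem, a single $z$ satisfies
$$W\sum_a\big(R_a-t+\ell_{i_a}(z)\big)^++\frac{c(z)-\bar c}D\le\delta.$$
The cost bound follows. Since $t\le2$, we also have $c(z)\ge c(x^{\min})\ge c^*-D\ge\bar c-2D$. Hence the sum of positive parts is at most $3/W=\delta$. ∎

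We will use Lemma 3.4 twice. The first application makes room about $B_a/2$ on $i_a$. A $\kappa$-fraction of that solution can then be combined with $x^*$, which gives a better input for the second application.

**Lemma 3.5.** *There is an assignment $y$ with loads at most $t_1$ such that, for all $a$,*
$$\ell_{o_a}(y)\le1-B_a+2\delta,\qquad \ell_{i_a}(y)\le1-\kappa u_a+\delta,$$
*and $(c(y)+c_0)/2\le c^*+\delta D$.*

*Proof.* Apply Lemma 3.4 to $x^*$, with $t=1$. It shows that $z=z^S$ exists in Step 2(c), and that
$$c(z)\le(c^*+c_0)/2+\delta D. \tag{3}$$
We modify $x^*$ in two steps.

*Step 1: leave only home jobs on $S$.* Let $\theta_g$ be the probability that the walk from $g$ visits $S$, so that $\theta_g=1$ on $S$. Simultaneously for all $g$, send home a $\theta_g$-fraction of each job that $x^*$ puts on $g$. The resulting assignment $y'$ has $r(y')\le r(x^*)$, and
$$\ell_h(y')=(1-\theta_h)\ell_h(x^*)+\sum_gP_{hg}\theta_g.$$
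For $h\notin S$ we have $\theta_h=(1-\delta)\sum_gP_{hg}\theta_g$, so the last sum is at most $\theta_h+\delta$. Therefore $\ell_h(y')\le1+\delta$. By Lemma 3.3, also $\ell_{o_a}(y')\le1-B_a+2\delta$. A machine of $S$ now holds only jobs whose home it is, so its load is at most 1.

*Step 2: make room on $S$.* For each job $j$ with home in $S$, remove the fraction $\kappa y'_{h(j)j}$ from its home and redistribute it in the proportions $z_{gj}$. Any share destined for $O$ stays at home instead. Call the result $y''$. Then
$$r(y'')\le r(x^*)+\kappa r(z).$$
Loads on $O$ are unchanged, and loads outside $S\cup O$ grow by at most $\kappa$. No machine of $O$ is a receiver, so the shares that stay on $i_a$ instead of moving to $O$ have total time at most $\kappa\delta$. Thus
$$\ell_{i_a}(y'')\le(1-\kappa)+\kappa\,\ell_{i_a}(z)+\kappa\delta\le1-\kappa u_a+\delta.$$
So $y''$ satisfies all the required load bounds.

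*The cost.* Apply Lemma 2.3 to $y''$ with these bounds. It gives an assignment $y$ with
$$\begin{aligned}c(y)&\le c_0+\Big(r(x^*)+\sum_a\pi_{o_a}B_a\Big)+\kappa\Big(r(z)+\sum_a\pi_{i_a}u_a\Big)\\&\le c^*+\kappa\big(c(z)-c_0\big).\end{aligned}$$
The second inequality is (2), applied to $x^*$ and to $z$. By (3),
$$\frac{c(y)+c_0}2\le c^*-\Big(\frac12-\frac\kappa4\Big)(c^*-c_0)+\frac{\kappa\delta D}2\le c^*+\delta D.\qquad∎$$

**Proof of Theorem 3.1.** Apply Lemma 3.4, with $t=t_1$, to the assignment of Lemma 3.5. Since $\kappa=2/5$ and $B_a\le1$,
$$R_a\ge\frac{2\kappa+B_a+\kappa u_a-\delta}2\ge\kappa+\frac{B_a}2+\frac{\kappa B_a}4-\delta=\frac25+\frac35B_a-\delta\ge B_a-\delta.$$
We obtain an assignment of cost at most $c^*+2\delta D$, with all loads at most $t_1$ and load at most $t_1-B_a+2\delta$ on $i_a$. After adding each $G_a$ to $i_a$, all loads are at most $7/5+4\delta$.

To remove the extra cost, replace the assignment $x$ of the small jobs by $(1-4\delta)x+4\delta x^{\min}$. Loads grow by at most $8\delta$. The small jobs now cost at most
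$$(1-4\delta)(c^*+2\delta D)+4\delta(c^*-\Gamma)\le c^*+4\delta<c^*+1.$$
Each group costs no more than in $\sigma^*$, so the placement is $(7/5+12\delta)$-good. By (1), the ratio is at most $7/5+14\delta+\eta\le7/5+\eta+\epsilon$.

In each call, both $|Z|$ and the number of sequences are at most $2^{(k/\delta)^{O(k)}}$. A signature is computed by $(k/\delta)^{O(k)}$ linear programs of polynomial size. The recursion has depth at most $k$, and the initial guesses have $(k/\delta)^{O(k)}\cdot poly(|\mathcal I|)$ outcomes. This gives the running time. ∎

## 4 A Parameterized Approximation Scheme for Bounded Speed Ratio

On uniform machines, a job keeps its length when it moves. If the speeds are also comparable, we can confine the effect of each group to boundedly many machines.

### 4.1 Algorithm

Scale lengths and speeds together so that $1\le s_i\le b$. The total length $L_a$ of $G_a$ is then at most $b$. Let $q$ be the number of groups. Compute homes and prices for the small jobs, and set
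$$\gamma=\frac\delta{2k+2},\qquad \mathit{free}_g=s_g\big(1-\ell_g(x^0)\big),\qquad \tilde c(G_a,i)=c(G_a,i)+\pi_i\,p(G_a,i).$$

A *flow* $f$ moves a length $f_{gj}\ge0$ of each small job $j$ from $h(j)$ to each allowed machine $g\ne h(j)$, subject to $\sum_gf_{gj}\le p_j$. It describes a fractional assignment, whose reduced cost $r(f)$ is linear and nondecreasing in $f$.

Given *supplies* $d_g\ge0$, the *excess* $ex_g$ is $d_g$ plus the inflow of $g$, minus its outflow. If the supplies are the lengths of the large jobs on each machine, then the total load of $g$ is $1+(ex_g-\mathit{free}_g)/s_g$.

To *shorten* a flow means to apply Lemma 4.2 below, which also returns a set $H$ of machines.

**Algorithm $\mathcal A_2$**

Set $Z=\emptyset$, and perform $\lfloor kb/\gamma\rfloor+1$ rounds of the following.

1. For each array $(d_{az})_{a\le q,\,z\in Z}$ of nonnegative multiples of $\gamma$ with $\sum_zd_{az}\le L_a$, do the following. Abandon the array if a step has no solution.
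   - **(a)** Put supply $\sum_ad_{az}$ at each $z\in Z$. Find a flow of minimum reduced cost with $ex_g\le\mathit{free}_g+\gamma$ for all $g$. Shorten it to $f^0$, and set $X=H\setminus Z$.
   - **(b)** For $a=1,\dots,q$, choose a machine $i_a$ and a flow $f$ with supply $L_a$ at $i_a$, minimizing $r(f)+\tilde c(G_a,i_a)$. Require that no flow leaves a machine of $Z\cup X$, and that
     $$ex_g\le\begin{cases}d_{ag}+\gamma&g\in Z,\\ \gamma&g\in X,\\ \mathit{free}_g+\gamma&\text{otherwise.}\end{cases}$$
     Shorten $f$ to $f^a$, and add $H\setminus Z$ to $X$.
   - **(c)** List the placement $(i_1,\dots,i_q)$.
2. Add to $Z$ all sets $X$ built in this round, including those of abandoned arrays.

### 4.2 Analysis

**Theorem 4.1.** *Consider uniform machines of speed ratio at most $b$, with arbitrary transition costs and at most $k$ $\eta$-large jobs. A schedule of cost at most $C$ and makespan at most $(1+\eta+\epsilon)T^*$ can be found in FPT time with parameters $k$, $b$ and $1/\epsilon$.*

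**Lemma 4.2.** *Let $f$ be a flow with supplies $d_g$ of total at most $kb$, and with excesses $ex_g$. In time polynomial in the input and $kb/\gamma$, one can find weighted paths and a set $H$ of at most $kb/\gamma$ machines such that:*

1. *the paths sum to a flow $f'\le f$, and those starting at $g$ have total weight $d_g$;*
2. *every vertex of a path, except possibly the last, lies in $H$;*
3. *the weight ending at $g$ is at most $ex_g^++\gamma$ if $g\in H$, and at most $\gamma$ otherwise.*

A path may consist of one vertex. The weight ending at $g$ is the excess of $g$ in $f'$.

*Proof.* View $f$ as a flow from the supplies $d_g+(-ex_g)^+$ to the demands $ex_g^+$. Decompose it into paths and cycles, and keep only the paths carrying the supplies $d_g$.

Start with $H=\emptyset$. Say that a path *waits* at its first vertex outside $H$, if there is one. While more than $\gamma$ weight waits at some $g$, truncate exactly $\gamma$ of that weight at $g$, splitting a path if necessary, and add $g$ to $H$.

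Truncated paths lie inside $H$ and never wait again. Hence there are at most $kb/\gamma$ iterations. Finally, truncate each waiting path where it waits. The three properties hold by construction. ∎

**Lemma 4.3.** *Whenever Step 1(c) is reached, $f^0+\dots+f^q$ is a flow. Together with the listed placement, it gives loads at most $1+\delta$.*

*Proof.* Once a shortened flow leaves a machine, that machine belongs to $Z\cup X$, so no later flow leaves it. Each job is therefore moved by at most one of the flows, and their sum is a flow.

Consider its excesses with respect to the supplies $L_a$ at $i_a$. At $z\in Z$, the flow $f^a$ contributes at most $d_{az}+2\gamma$ for each $a\ge1$. The net inflow of $f^0$ there is at most $\mathit{free}_z+2\gamma-\sum_ad_{az}$.

At $g\notin Z$, the flow that first adds $g$ to $X$, if any, contributes at most $\mathit{free}_g+2\gamma$. Every other flow contributes at most $2\gamma$.

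So the excess of every machine $g$ is at most $\mathit{free}_g+2\gamma(k+1)=\mathit{free}_g+\delta$. The lemma follows since $s_g\ge1$. ∎

Let $x^*$ be the assignment of the small jobs in $\sigma^*$.

**Lemma 4.4.** *For some round and some array, Step 1(c) is reached with*
$$\sum_{a=0}^qr(f^a)+\sum_{a=1}^q\tilde c(G_a,i_a)\le r(x^*)+\sum_{a=1}^q\tilde c(G_a,o_a).$$

*Proof.* View $x^*$ as a flow with supply $L_a$ at $o_a$. Its excesses are at most $\mathit{free}_g$. Lemma 4.2 gives a family of paths and a set $H^*$.

Consider any round. Cut each path at its first vertex in $Z$ into a prefix and a suffix. A path that avoids $Z$ is its own prefix. Let $d_{az}$ be the weight of the prefixes from $o_a$ to $z$, rounded down to a multiple of $\gamma$. We follow the algorithm on this array.

For each $a$ and $z$, scale the corresponding suffixes down to total weight $d_{az}$. Together they are feasible for Step 1(a).

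As long as $X\cap H^*=\emptyset$, the machine $o_a$ with its prefixes is feasible for Step 1(b). Indeed, the prefixes leave only machines of $H^*\setminus Z$. They end with weight less than $d_{az}+\gamma$ at $z\in Z$, at most $\gamma$ at a machine of $X$, and at most $\mathit{free}_g+\gamma$ elsewhere.

All prefixes and suffixes together have reduced cost at most $r(x^*)$, and shortening never increases reduced cost. Hence the lemma holds for this round unless $X$ meets $H^*$. In that case Step 2 adds a new machine of $H^*$ to $Z$. This can happen in at most $kb/\gamma$ rounds. ∎

**Proof of Theorem 4.1.** Take the placement and flows of Lemma 4.4. By Lemma 4.3, we may apply Lemma 2.3 to their sum, with $\beta_g$ equal to $1+\delta$ minus the load of the large jobs on $g$. The resulting completion has loads at most $1+\delta$, and total cost at most
$$c_0+\sum_{a=0}^qr(f^a)+\sum_{a=1}^q\tilde c(G_a,i_a)\le c_0+r(x^*)+\sum_{a=1}^q\tilde c(G_a,o_a)\le c(\sigma^*).$$
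The last step uses (2) and $1-\ell_{o_a}(x^*)\ge p(G_a,o_a)$. So the placement is $(1+\delta)$-good, and (1) gives the ratio.

A round tries at most $(b/\gamma+1)^{k|Z|}$ arrays. Each requires at most $km+1$ linear programs and adds at most $(k+1)kb/\gamma$ machines to $Z$. By induction on the rounds, $|Z|$ is bounded by a computable function of $k$, $b$ and $\epsilon$. ∎

In the terminology of [STT12], a *$(1,\rho)$-reapproximation* has makespan at most $\rho$ times the unconstrained optimum $T_{opt}$, and costs no more than the cheapest schedule of makespan $T_{opt}$.

**Corollary 4.5.** *On uniform machines of speed ratio at most $b$, suppose that at most $k$ jobs are $\eta$-large with respect to $T_{opt}$. For arbitrary transition costs, a $(1,1+\eta+\epsilon)$-reapproximation can be found in FPT time with parameters $k$, $b$ and $1/\epsilon$.*

*Proof.* Let $\sigma^*$ be a cheapest optimal schedule. The budget was used only in the final selection, so we can generate the schedules as before, with $\epsilon/4$ in place of $\epsilon$. Jansen's efficient approximation scheme [J10] gives $T'\in[T_{opt},(1+\epsilon/4)T_{opt}]$. Return the cheapest generated schedule of makespan at most $(1+\eta+\epsilon/4)T'$. ∎

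## 5 Hardness of Approximation

**Theorem 5.1.** *Assume ETH, and fix $\eta>0$ and $\rho<1+\frac1{2e-2}$. No $\rho$-approximation algorithm runs in FPT time with the number of $\eta$-large jobs as the parameter. This holds both for unrelated machines without costs, and for uniform machines with two speeds, costs in $\{0,1\}$ and budget $0$.*

A *projection game* consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_u$ for $u\in U$, a label set $\Sigma$ for $V$, and a map $\psi_e:\Sigma_u\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\psi_e$ maps the label of $u$ to that of $v$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Lemma 5.2** [GL+24, R11]. *Assume ETH. For every $\gamma>0$, no FPT algorithm with parameter $|E|$ distinguishes projection games of value 1 from those of value at most $\gamma$. This holds even when all vertices of $U$ have the same degree.*

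Indeed, [GL+24] proves under ETH that parameterized binary constraint satisfaction is hard with perfect completeness and some constant gap. Its constraint–variable game is a projection game of degree 2 on $U$. Rao's parallel repetition theorem [R11] has no dependence on the alphabet size, so a constant number of repetitions reduces the value to $\gamma$.

**Proof of Theorem 5.1.** We may assume that $1/\eta$ is an integer and that $\rho=1+\beta$ with $0\le\beta<\frac1{2e-2}$. We choose a prime $d$ and a constant $\gamma>0$ below. Take a game from Lemma 5.2, and let $k=|U|$.

*Construction.* A *test* is a $d$-tuple of edges with a common endpoint $v\in V$, with repetitions allowed. Take $(|E|!/\deg v)^{d-1}$ copies of each test at $v$. A uniformly random test then chooses $v$ proportionally to its degree, and $d$ independent uniform edges at $v$.

Let $\mathcal H$ be a $d$-wise independent family of functions $\Sigma\to\{1,\dots,d\}$ with uniform marginals. The standard construction from polynomials has size at most $(d|\Sigma|)^d$.

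Create a *slow* machine of speed 1 for each pair consisting of a test copy and a function $\chi\in\mathcal H$. Let $M$ be their number. Create a *fast* machine $(u,\alpha)$ of speed $A=M/k$ for each $u\in U$ and $\alpha\in\Sigma_u$.

Machine $(u,\alpha)$ has one *claim* on the slow machine $((e_1,\dots,e_d),\chi)$ for each position $l$ such that $e_l$ is incident to $u$ and $\chi(\psi_{e_l}(\alpha))=l$. For a random slow machine, each position gives a claim with probability $1/(kd)$. So every fast machine has exactly $A$ claims, and in particular $A\ge1$.

There are two kinds of jobs.

- For each claim, there are $1/\eta$ jobs of length $\eta$. They are eligible on the two machines of the claim.
- For each $u\in U$, there is one job of length $A$. It is eligible on the machines $(u,\alpha)$.

Eligible pairs cost 0, and all other pairs cost 1. For unrelated machines without costs, give the ineligible pairs infinite time instead. In both versions $T^*\ge1$, so only the $k$ jobs of length $A$ can be $\eta$-large. The construction takes FPT time.

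*Value 1.* Let $(\alpha_u)$ come from a satisfying labeling, and put the job of $u$ on $(u,\alpha_u)$. In each test, all positions project to the same label. Hence each slow machine receives exactly one claim from the chosen machines. Put the jobs of these claims on their slow machines, and the jobs of all other claims on their fast machines. The makespan is 1.

*Value at most $\gamma$.* Suppose that a schedule using only eligible pairs has makespan at most $1+\beta$. Its large jobs choose labels $\alpha_u$. Let $N$ be the number of claims of the chosen machines on a uniformly random slow machine.

Each chosen machine sends length at least $(1-\beta)A$ to slow machines, for a total of at least $(1-\beta)M$. A slow machine accepts at most $\min\{N,1+\beta\}$ of this length. Therefore
$$1-\beta\le\mathbb E\min\{N,1+\beta\}. \tag{4}$$

Let $q_v$ be the distribution of the projected label along a random edge at $v$. Two given positions of a random test have the same projected label with probability
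$$\mathbb E_v\sum_{\lambda\in\Sigma}q_v(\lambda)^2\le\mathbb E_v\max_\lambda q_v(\lambda)\le\gamma.$$
The last inequality holds because we could give each $v$ its most frequent projected label.

For a test with $d$ distinct projected labels, $N$ has the distribution of $Y\sim\mathrm{Bin}(d,1/d)$. The other tests have probability at most $\binom d2\gamma$. So (4) implies
$$1-\beta\le\Pr[Y\ge1]+\beta\Pr[Y\ge2]+d^2\gamma.$$
Take $\gamma=d^{-3}$. As $d$ grows, the right side tends to $1-1/e+\beta(1-2/e)$. This is less than $1-\beta$, since $\beta<\frac1{2e-2}$. A sufficiently large constant $d$ thus gives a contradiction.

A $\rho$-approximation would therefore distinguish the two cases of Lemma 5.2. ∎

## 6 Conclusions and Future Work

### 6.1 Summary

With the number of $\eta$-large jobs as the parameter, unrelated machines admit ratio $7/5+\eta+\epsilon$ within any transition budget. Uniform machines of bounded speed ratio admit ratio $1+\eta+\epsilon$. Under ETH, the latter result cannot be extended even to two speeds of unbounded ratio.

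### 6.2 Future Work

**The exact threshold.** We have not determined the best FPT ratio for unrelated machines. As $\eta\to0$, it lies between $1+\frac1{2e-2}$ and $\frac75$, assuming ETH.

**Running time.** Algorithm $\mathcal A_1$ is doubly exponential in $k\log k$, and our bound for $\mathcal A_2$ is a tower of exponentials. It is open whether time $2^{poly(k/\epsilon)}\cdot poly(|\mathcal I|)$ suffices.

**A smaller parameter.** One could count only the jobs that are large on the machine where an optimal schedule puts them. Our algorithm for unrelated machines does not cover this parameter.
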